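# Stackelberg Defenses Against Cost-Sensitive Reward Poisoning Without Trusted Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study defense against reward poisoning in reinforcement learning as a Stackelberg game in $T$ rounds, a direction left open by Nika et al. (2023). In each round the defender commits to a rule, an arbitrary new reward is chosen for a known tabular MDP, and an attacker with unlimited budget rewrites it. The defender sees only the rewritten reward. The attacker has a fixed, unknown target policy. In each round it approximately minimizes the distance to this target plus $\lambda$ times the Euclidean size of the poisoning. We measure the defender against the optimal policy for each round's true reward.

If the attacker best responds and $\lambda$ is known up to a constant factor, the average gap can be made $O(\lambda\sqrt{|A|}/|S|)+o(1)$ in every MDP, which is optimal for three actions. If the reward table has one dummy entry whose true value is known, a lower bound on $\lambda$ suffices to make the *total* gap $O(\log T)$. With that entry, if the attacker's total suboptimality is at most a known $K\in[1,T]$, the minimax gap is $\Theta(T^{1/4}K^{3/4})$, with constants depending on $\lambda$ and the size of the MDP. Also with that entry, a single defense has gap $o(T)$ against every attacker with suboptimality $o(T)$, for any fixed preference over policies and any fixed continuous, strictly increasing, coercive poisoning cost, neither of which it knows.

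## 1 INTRODUCTION

An attacker who edits the reward function can make a reinforcement learning agent adopt a policy of its choice (Ma et al., 2019; Rakhsha et al., 2021). Provable defenses usually limit the attack budget (Lykouris et al., 2021), obtain verified rewards (Rangi et al., 2022), or invert an attack that was designed for an undefended learner (Banihashem et al., 2021).

Nika et al. (2023) considered an attacker that has no budget limit and adapts to the defense. Their defender knows the attack model, observes true scores after each round, and learns the best parameter of a given defense. That parameter may itself lose a constant amount per round against the true optimum. They also gave examples where ignorance of the attack model causes linear regret, and proposed studying the Stackelberg game, in which the attacker sees the defense before acting.

We study this game with no parametric restriction on either player, and ask how much of the *true optimal return* can be saved. Against an attacker that weighs its goal against its poisoning cost round by round, almost all of it can, even without trusted feedback.

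The idea is to treat poisoning as a currency. Some changes to the reward are costly for the attacker but do not affect the ranking of policies. The defender can therefore charge a toll for each policy, payable in such changes. The cost of paying is a distance from the true reward, so the toll can depend on a reward that the defender never sees. We design and learn tolls under which the attacker's cheapest course is to have a near-optimal policy deployed.

### 1.1 Our Contributions

Throughout, the dynamics are known, and the attacker's preference over policies is fixed and does not depend on the true reward. Its *regret* is its total excess cost over the best response of each round.

- In the reward model of Nika et al. (2023), with $\lambda$ known up to a constant factor, *Shaping-Toll* has average gap $O(\lambda\sqrt{|A|}/|S|)+o(1)$ against attackers with sublinear regret. This is optimal for three actions (Theorem 1). Cheaper poisoning thus does less harm.
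- Add one dummy reward entry of known value, which we call a *canary*. Given a lower bound on $\lambda$ and a bound $K$ on the attacker's regret, *Canary-Toll* has total gap $O(\log T+T^{1/4}K^{3/4})$ (Theorem 2). The second term is necessary even for a defender that knows the attacker and sees all past rewards (Theorem 3).
- With a canary, *Universal-Toll* has sublinear gap against every attacker with sublinear regret and a continuous, strictly increasing, coercive poisoning cost. It knows neither the preference nor the cost (Theorem 4).
- Trusting plausible rewards, or clipping implausible ones, leads to a linear gap. Without feedback, so does facing an attacker that plans over the whole horizon (Section 4).

### 1.2 Other Related Work

**Defenses against poisoning.** The closest works are Banihashem et al. (2021) and Nika et al. (2023), whose attack cost we adopt. McMahan et al. (2023) study the computation of Stackelberg defenses against online manipulation by a known attacker. We know of no earlier sublinear bound against the per-round clean optimum with an unlimited budget and no trusted feedback.

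**Costly messages and mechanism design.** Burned money can make communication credible (Austen-Smith and Banks, 2000) and replace payments (Hartline and Roughgarden, 2008). Costly lies can reveal the truth (Kartik et al., 2007), and a designer can benefit from inducing them (Hardt et al., 2016; Perez-Richet and Skreta, 2022, 2024). Deneckere and Severinov (2022) obtain near-efficiency from many costly messages. Our tolls build on these ideas and act like linear contracts (Carroll, 2015). Here, however, the reward is multidimensional, adversarial and never verified, and the agent's preference must be learned. Dai et al. (2025) also dispense with priors, but rely on audits and future punishment.

**Learning from revealed preferences.** Our parameter update adapts the log-concave density method of Paes Leme et al. (2022). Optimal bounds for the related problem of online inverse optimization are given by Gupta et al. (2026). We need a truncated loss, and prove that version below. Using delays against discounting agents follows Haghtalab et al. (2022).

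## 2 PROBLEM SETUP

### 2.1 Preliminaries

Fix an MDP with finite state and action sets $S,A$, where $|A|\ge2$, transitions $P$, discount $\gamma<1$ and initial distribution $\nu$. Let $d=|S||A|$ and let $\Pi$ be the set of deterministic policies. The normalized occupancy measure $\psi^\pi\in\mathbb R^d$ is a probability vector. For $R\in\mathbb R^d$ define
$$\rho(\pi,R)=\langle\psi^\pi,R\rangle,\qquad \rho^*(R)=\max_\pi\rho(\pi,R),\qquad \Delta(\pi,R)=\rho^*(R)-\rho(\pi,R),$$
and let $\pi^*(R)$ be an optimal policy. Unmarked norms are Euclidean. In both $\ell_\infty$ and $\ell_2$, the map $\rho(\pi,\cdot)$ is 1-Lipschitz and $\Delta(\pi,\cdot)$ is 2-Lipschitz.

In the *plain model*, the clean reward table is $\bar x=\bar R\in[0,1]^d$. In the *canary model*, it is $\bar x=(0,\bar R)\in\mathbb R^{1+d}$. The extra entry affects no score. The defender knows that its true value is zero, and the attacker can edit it like any other entry.

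### 2.2 Interaction Between Attacker And Defender

**Algorithm 1** The Stackelberg interaction, for $t=1,\dots,T$.

1. The defender announces a rule $\mathcal D_t$ mapping tables to lotteries over $\Pi$.
2. The environment chooses $\bar R_t\in[0,1]^d$, possibly depending on $\mathcal D_t$ and the past.
3. The attacker sees $\mathcal D_t$ and $\bar x_t$, and reports any real table $x_t$.
4. The defender sees $x_t$ and deploys $\pi_t\sim\mathcal D_t(x_t)$. It receives nothing else.

The defender's *optimality gap* is
$$\Delta(T)=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\mathbb E_{\pi\sim\mathcal D_t(x_t)}\Delta(\pi,\bar R_t).$$

Let $\phi$ be a known map from $\Pi$ to probability vectors in $\mathbb R^m$, and let $B\ge1$ be known. For $v\in\mathbb R^m$ write $v(\pi)=\langle v,\phi(\pi)\rangle$. The attacker has an unknown preference $u\in[0,B]^m$. Its cost and regret are
$$\sigma_t(x)=\|x-\bar x_t\|-\mathbb E_{\pi\sim\mathcal D_t(x)}u(\pi),\tag{1}$$
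$$k_t=\sigma_t(x_t)-\inf_x\sigma_t(x),\qquad Reg_{\mathcal A}(T)=\sum_{t\le T}k_t.$$

The main example is the *target-policy cost* of Nika et al. (2023),
$$\|\pi-\pi_\dagger\|_1+\lambda\|x-\bar x\|,\qquad \lambda\in(0,1],$$
where policies are viewed as 0–1 vectors in $\mathbb R^d$. After division by $\lambda$, it equals (1) up to a constant, with $m=d$, $\phi(\pi)=\pi/|S|$ and $u=(2|S|/\lambda)\pi_\dagger$. Taking $\phi(\pi)=\psi^\pi$ instead covers an attacker with its own reward function. Taking $u=0$ covers the absence of an attacker.

**Remark 1.** *The regret compares with the best response in each round, as suits a Stackelberg follower. Small regret in this sense is a stronger assumption than small regret against a fixed attack parameter. Our guarantees need not be useful against an attacker that ignores the announced defense or its own poisoning cost.*

## 3 LEARNING THE TOLLS

We present three defenses. Their definitions are in Appendix A and the proofs are in Appendix B.

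### 3.1 Shaping-Toll For The Plain Model

Every MDP has potential-based shaping directions $w$, along which all scores change equally (Ng et al., 1999). Suppose that a policy $p$ is deployed only when the report lies in a half-space whose normal is $w$, tilted by $\kappa$ towards $\psi^p$. The distance from $\bar R$ to this half-space is affine in $\bar R$. Up to a common term and an error of order $\kappa^2$, it can be set to
$$\theta(p)-\kappa\rho(p,\bar R).$$
If the defense parameter $\theta$ equals $u$, the first term cancels the attacker's preference. The attacker then maximizes the true score.

To learn $\theta$, we let the report name a second policy $b$, the *bet*. It is never deployed, but it lowers the toll by $\kappa\rho(b,\bar R)$. The difference between $p$ and $b$ reveals a direction in which $\theta$ is wrong. Finally, with a small probability we deploy a third policy of the attacker's choice, the *gift*. This makes paying preferable to not paying.

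**Theorem 1.** *In the plain model, suppose that the defender knows a number $B_0>0$ with $\max_\pi u(\pi)-|\Pi|^{-1}\sum_\pi u(\pi)\ge B_0$. Then Shaping-Toll satisfies*
$$\Delta(T)=O\Big(\frac{\sqrt{|A|}}{B_0}\,T+B_0\,Reg_{\mathcal A}(T)+m\log(2BT)\Big).$$
*On the other hand, for every $|S|$ and $\lambda\in(0,1]$ there is an MDP with three actions and a target-policy cost on which every defender can be forced to $\Delta(T)\ge\lambda T/(3000|S|)$ by an attacker with arbitrarily small regret.*

For a target-policy cost with $\lambda$ in a known interval $[\lambda_0,\lambda_1]$, take $B=2|S|/\lambda_0$ and $B_0=|S|/\lambda_1$. The leading term is then $\lambda_1\sqrt{|A|}\,T/|S|$. Here and below, $O(\cdot)$ hides only absolute constants.

### 3.2 Canary-Toll For The Canary Model

The linear term arises because the defender does not know where $\bar R$ lies along $w$, so it must overcharge and compensate through the gift. A canary removes this uncertainty.

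**Theorem 2.** *In the canary model, for every $\kappa\in(0,1/30]$, every $u\in[0,B]^m$ and all sequences of rewards and reports, Canary-Toll satisfies*
$$\Delta(T)=O\Big(m\log\frac{BT}{\kappa}+\frac{Reg_{\mathcal A}(T)}{\kappa}+\kappa^3BT\Big).$$
*In particular, given a bound $K\ge Reg_{\mathcal A}(T)$, a suitable $\kappa$ gives*
$$\Delta(T)=O\big(m\log(2BT)+(BT)^{1/4}K^{3/4}\big).$$

The cubic term has a geometric cause. The ideal toll has convex kinks as a function of $\bar R$, and a distance function cannot have such kinks where it is positive. Rounding them costs the attacker about $\kappa^2B$, which we repay through a gift of probability about $\kappa^2$. The gift is itself priced so that it is within about $\kappa B$ of optimal. The resulting rate cannot be improved.

**Theorem 3.** *In the canary model, for every $\lambda\in(0,1]$ there is an MDP with two states and three actions and a target-policy cost, with $B=4/\lambda$, such that the following holds. For every $K>0$, every defender can be forced to*
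$$\Delta(T)\ge\tfrac1{300}\min\big\{(BT)^{1/4}K^{3/4},\ T/B^2\big\}$$
*by an attacker with $Reg_{\mathcal A}(T)\le K$. This holds even if the defender knows $u$ and observes $\bar R_t$ after each round.*

Thus, for fixed $B$ and $m$, the minimax gap has order $T^{1/4}K^{3/4}$ for $1\le K\le T$. The dependence of this term on $B$ is also tight when $K\le T/B^3$.

**Corollary 1.** *In the canary model, a defender that knows which of the following cases holds can guarantee:*

- *$\Delta(T)=O(m\log(2BT))$, if the attacker best responds up to a total error of $(BT)^{-1/3}$.*
- *$\Delta(T)=O(m\log(2BT)+B^{1/4}T^{5/8})$, if $Reg_{\mathcal A}(T)\le\sqrt T$.*
- *$\Delta(T)=O(Hm\log^2(2BT))$, if the rewards are fixed in advance and, at every $t$, the attacker's remaining reports minimize $\sum_{s\ge t}(1-1/H)^{s-t}\sigma_s$ to within $(BT)^{-2}$, for a known $H\ge1$.*

### 3.3 Universal-Toll For Unknown Attack Costs

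The previous defenses use Euclidean geometry. We now replace (1), in the canary model, by
$$\sigma_t(x)=c(|x-\bar x_t|)-\mathbb E_{\pi\sim\mathcal D_t(x)}U(\pi),\tag{2}$$
where absolute values are entrywise and $U:\Pi\to\mathbb R$ is arbitrary. Call $c:\mathbb R_+^{1+d}\to\mathbb R_+$ *admissible* if it is continuous, is strictly increasing in each coordinate, vanishes at $0$, and satisfies $c(z,0)\to\infty$ as the canary coordinate $z\to\infty$. Every positive power of a weighted $\ell_p$ norm with $p<\infty$ is admissible.

**Theorem 4.** *Universal-Toll depends only on the MDP. In the canary model, for every $U$, every admissible $c$ and every infinite play with $Reg_{\mathcal A}(T)=o(T)$ under (2), it satisfies $\Delta(T)=o(T)$.*

**Remark 2.** *This does not contradict Proposition 2 of Nika et al. (2023), whose attacker switches adversarially between attack models. Theorem 4 shows that, given a canary, knowledge of the attack can be replaced by the attacker's approximate rationality.*

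## 4 CHARACTERIZATION OF WEAK DEFENSES

Our defenses react to implausible reports and may distrust plausible ones. Both features are needed. Consider a two-armed bandit with a canary, $\phi(\pi)=\pi$ and $B\ge6$.

**Trusting and clipping defenses.** A defense is *trusting* if it deploys an optimal policy for $R$ whenever the report is $(0,R)$ with $R\in[0,1]^d$. It is *clipping* if its rules depend only on the report with every entry clipped to $[0,1]$.

**Proposition 1.** *Let $u=(B,0)$. Against any trusting or clipping defense, the environment can force $\Delta(T)\ge T/4$ for every attacker with all $k_t\le1$.*

**Defenses without feedback against a patient attacker.** Some limit on the attacker's foresight, such as $H$ in Corollary 1, is also needed.

**Proposition 2.** *For every defender there are $u\in\{0,(B,0)\}$, a constant reward sequence, and an attacker whose expected total cost is within 1 of the minimum, such that $\mathbb E\Delta(T)\ge T/4$.*

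| Defense | Canary | Attack cost | Optimality gap |
|---|---|---|---|
| Trusting or clipping | yes | Euclidean | $\Omega(T)$ |
| Shaping-Toll | no | Euclidean | $O(\sqrt{\lvert A\rvert}\,T/B_0)+o(T)$ |
| Canary-Toll | yes | Euclidean | $O(m\log(2BT)+(BT)^{1/4}K^{3/4})$ |
| Universal-Toll | yes | unknown, admissible | $o(T)$ |

Table 1: Gaps without trusted feedback, against attackers with regret at most $K=o(T)$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

A defender that commits first can use the attacker's poisoning cost to recover almost the entire clean return. With one canary and a Euclidean cost, the total loss is logarithmic against a best responder, and we determined how it grows with the attacker's regret.

Our results are information-theoretic: the rules read real-valued reports exactly, and we claim no bound on running time. Natural next questions concern efficient implementations, unknown dynamics, rates in Theorem 4, and attackers that only have small external regret.

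# Appendix

## A ALGORITHMS

### A.1 Menus And The Parameter Update

Fix a unit vector $w$ and a resolution $h>0$. In the canary model, $w$ is always the canary coordinate vector. A *menu* consists of a default rule and finitely or countably many items, numbered $i=1,2,\dots$. Item $i$ has a lottery over $\Pi$, with mean feature vector $\Phi_i$, and a nonempty closed set $\mathcal Z_i$ with $\mathcal Z_i+\mathbb R_+w\subseteq\mathcal Z_i$.

A report $x$ *buys* item $i$ if $x\in\mathcal Z_i$ and the fractional part of $\langle w,x\rangle/h$ equals $1/(i+1)$. The defender then uses that item's lottery. If no item is bought, it uses the default rule. Ties between policies are broken by a fixed order.

Shaping-Toll and Canary-Toll post a menu determined by $\theta_t\in[0,B]^m$. From the report they compute a *signal* $\delta_t$, which is a difference of two probability vectors. Let $\chi(y)=\min\{y,\ y/80,\ 1/80\}$. The parameter $\theta_t$ is the mean of the density on $[0,B]^m$ proportional to
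$$\mu_t(v)=\exp\sum_{s<t}\chi\big(\langle v-\theta_s,\delta_s\rangle/\kappa\big).\tag{3}$$

### A.2 Shaping-Toll

For a state $s_0$, let $w_0(s,a)=\mathbf 1[s=s_0]-\gamma P(s,a,s_0)$. The Bellman flow equations give $\langle\psi^\pi,w_0\rangle=(1-\gamma)\nu(s_0)$ for every $\pi$. The entry sums of these vectors add up, over $s_0$, to $(1-\gamma)d>0$. Choose $s_0$ with a positive entry sum and let $w=w_0/\|w_0\|$. The vector $w$ has only $|A|$ positive entries, and they outweigh the negative ones. Hence
$$|\langle w,R\rangle|\le W:=\sqrt{|A|}\qquad\text{for all }R\in[0,1]^d.\tag{4}$$

Set $\kappa=1/B_0$, $h=\kappa^2$ and $\alpha=6W/B_0$. We may assume $\alpha\le1$, since otherwise every defense satisfies the upper bound of Theorem 1. Fix any policy $\pi^\circ$. Given $\theta$, let $\pi^-$ minimize $\theta(\pi)$.

- **Items.** Item $(p,b,g)\in\Pi^3$ deploys $p$ with probability $1-\alpha$ and $g$ otherwise. Put $v_{pb}=\kappa(\psi^p+\psi^b-2\psi^{\pi^\circ})$. It is orthogonal to $w$ and $\|v_{pb}\|^2\le8\kappa^2<1$, so $n_{pb}=v_{pb}+\sqrt{1-\|v_{pb}\|^2}\,w$ is a unit vector. The item's set is
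$$\{x:\ \langle n_{pb},x\rangle\ge(1-\alpha)(\theta(p)-\theta(\pi^-))+2W\}.$$
- **Default.** Deploy $\pi^-$ with probability $1-\alpha$ and a uniformly random policy otherwise.
- **Signal.** If $(p,b,g)$ is bought, $\delta=(1-\alpha)(\phi(p)-\phi(b))$. Otherwise $\delta=0$.

### A.3 Canary-Toll

Set $\alpha=100\kappa^2\le1/9$ and $h=\alpha^2B$. Given $\theta$, write $\tilde\theta=(1-\alpha)\theta$. For $R,Y\in\mathbb R^d$ and $g\in\Pi$ define
$$J(R)=\min_\pi\{\tilde\theta(\pi)+\kappa\Delta(\pi,R)\},\qquad \Gamma(R)=4\kappa\rho^*(R)-J(R),$$
$$r_{gY}=(\tilde\theta(g)-J(Y))_+,\qquad F_{gY}(R)=\Gamma(Y)-\Gamma(R)+\sqrt{\alpha^2r_{gY}^2+25\kappa^2\|R-Y\|^2}.$$

- **Items.** Item $i=(p,b,g,Y)\in\Pi^3\times\mathbb Q^d$ deploys $p$ with probability $1-\alpha$ and $g$ otherwise. Its toll is
$$\tau_i(R)=\tilde\theta(p)-J(R)+\kappa\big[\Delta(p,R)+2\Delta(b,R)+\Delta(g,R)\big]+F_{gY}(R),\tag{5}$$
where the last term rounds the kinks of the others. Its set is $\mathcal Z(\tau_i)$, where
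$$\mathcal Z(\tau)=\{(z,X):\ z\ge0,\ \ \|(z,X)-(0,R')\|\ge\tau(R')\ \text{ for all }R'\in\mathbb R^d\}.$$
- **Default.** On report $(z,X)$, deploy a policy $p$ attaining the minimum in $J(X)$.
- **Signal.** If $(p,b,g,Y)$ is bought, let $g'$ maximize $\theta$ over $\{b,g\}$ and set
$$\delta=(1-\alpha)(\phi(p)-\phi(b))+\alpha(\phi(g)-\phi(g')).$$
In the default case, $\delta=\phi(p)-\phi(\pi^*(X))$.

### A.4 Universal-Toll

A *tariff* is a pair $(\tau,h)$, where $h>0$ and $\tau:\Pi\times[0,1]^d\to\mathbb R_+$ is continuous with $\min_\pi\tau(\pi,Y)=0$ for all $Y$. It defines a menu of resolution $h$ whose items are the policies. For a report $(z,X)$, let $Y$ be $X$ clipped to $[0,1]^d$; the canary is not clipped. The set of item $\pi$ is $\{(z,X):z\ge\tau(\pi,Y)\}$. The default is a policy with $\tau(\pi,Y)=0$. After each round the defender computes the *apparent gap* $G_t=\Delta(\pi_t,Y_t)\in[0,1]$.

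A tariff has *level* $i$ if $h\le1/i$ and $|\tau(\pi,Y)-\tau(\pi,Y')|\le1/i$ for all $\pi,Y,Y'$. The tariffs of level $i$ form a separable metric space under the uniform distance. Fix a dense sequence in it, indexed by $(i,j)$ for $j\ge1$.

The defense runs in epochs of lengths $n=1,2,4,\dots$. In an epoch, let $N=\lceil n^{1/4}\rceil$. Go through $i=N,N-1,\dots,1$ and, for each $i$, through $j=1,\dots,N$. Use tariff $(i,j)$ until the sum of $G_t-1/i$ over its rounds in this epoch exceeds $n2^{-i-j}$, and then move on. Tariff $(1,1)$ is never dropped, so the list is never exhausted.

## B PROOFS OF RESULTS IN SECTION 3

### B.1 Auxiliary Lemmas

**Lemma 1.** *Suppose a menu is posted in round $t$ and the cost is (1). Let $C_j=\operatorname{dist}(\bar x_t,\mathcal Z_j)$, and let $\Phi$ be the mean feature vector of $\mathcal D_t(x_t)$. If $x_t$ buys $i$, then $\|x_t-\bar x_t\|\ge C_i$. In every case, every item $j$ satisfies*
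$$\langle u,\Phi-\Phi_j\rangle\ge\|x_t-\bar x_t\|-C_j-h-k_t.$$

*Proof.* The first claim holds because $x_t\in\mathcal Z_i$. For the second, start at a point of $\mathcal Z_j$ nearest to $\bar x_t$ and move along $w$ by less than $h$ to obtain the required fractional part. This report buys $j$, so $\inf\sigma_t\le C_j+h-\langle u,\Phi_j\rangle$. □

**Lemma 2.** *Let $\kappa\le1$ and let $\theta_t$ follow (3). Suppose that $\kappa\Delta_t\le\langle u-\theta_t,\delta_t\rangle+\xi_t$ in every round, with $\xi_t\ge0$. Then*
$$\Delta(T)\le80\Big(m\ln\frac{2BT}\kappa+1+\frac1\kappa\sum_t\xi_t\Big).$$

*Proof.* We use three standard facts (Lovász and Vempala, 2007). Linear images of log-concave distributions are log-concave. Their tail functions are log-concave. A real random variable with a log-concave density exceeds its mean with probability between $1/e$ and $1-1/e$.

We first show that $\int\mu_{t+1}\le\int\mu_t$. This is clear if $\delta_t=0$. Otherwise, let $y=\langle v-\theta_t,\delta_t\rangle/\kappa$, with $v$ drawn proportionally to $\mu_t$. Since $\chi$ is concave, $y$ is log-concave, and it has mean zero. A supporting line of its log-tail at $0$ gives an $\eta>0$ with
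$$\mathbb P(y>a)\le\tfrac23e^{-\eta a}\qquad\text{for all }a\in\mathbb R.$$
Let $a_0=\min\{1,1/\eta\}$. Integrating over $[0,1]$ gives $\mathbb E\min\{y_+,1\}\le2a_0/3$. Also $\mathbb P(y\le-a_0/5)\ge1-\frac23e^{1/5}\ge\frac16$, so $\mathbb E\min\{y_-,1\}\ge a_0/30$. Since
$$e^{\chi(y)}\le1+\tfrac1{40}\min\{y_+,1\}-\tfrac12\min\{y_-,1\},$$
we obtain $\mathbb Ee^{\chi(y)}\le1$, as claimed.

Now shrink the cube towards $u$ by the factor $\beta=\kappa/(2BT)$. Every $v$ in the smaller cube has $|\langle v-u,\delta_t\rangle|\le\kappa/T$. As $\chi$ is 1-Lipschitz, $\mu_{T+1}(v)\ge\mu_{T+1}(u)/e$ there. Together with $\int\mu_{T+1}\le B^m$, this gives
$$\ln\mu_{T+1}(u)\le m\ln(1/\beta)+1.$$
Finally, $\chi$ is also nondecreasing and $\Delta_t\in[0,1]$. So the $t$-th term of $\ln\mu_{T+1}(u)$ is at least $\Delta_t/80-\xi_t/\kappa$. □

The next lemma shows which functions of the true reward can be charged as tolls.

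**Lemma 3.** *Let $\tau:\mathbb R^d\to\mathbb R_+$ be $L$-Lipschitz with $L^2\le1/2$, and let $C(R)=\operatorname{dist}((0,R),\mathcal Z(\tau))$.*

*(a) $\tau(R)\le C(R)\le(1+L^2)\tau(R)$.*

*(b) If $\tau$ is smooth with $\nabla^2\tau\preceq MI$ everywhere, then $C(R)=\tau(R)$ whenever $M\tau(R)\le1/2$.*

*Proof.* (a) The lower bound follows from the definition of $\mathcal Z(\tau)$. Let $z=\tau(R)/\sqrt{1-L^2}\le(1+L^2)\tau(R)$. By Cauchy–Schwarz,
$$\tau(R+v)\le\sqrt{1-L^2}\,z+L\|v\|\le\sqrt{z^2+\|v\|^2}$$
for all $v$. Hence $(z,R)\in\mathcal Z(\tau)$.

(b) Write $\tau_0=\tau(R)$ and $q=\nabla\tau(R)$. The point $x=(\tau_0\sqrt{1-\|q\|^2},\,R-\tau_0q)$ is at distance $\tau_0$ from $(0,R)$. For any $v$, with $e=\tau(R+v)-\tau_0$,
$$\begin{aligned}\tau(R+v)^2=\tau_0^2+2\tau_0e+e^2&\le\tau_0^2+2\tau_0\langle q,v\rangle+(M\tau_0+L^2)\|v\|^2\\&\le\tau_0^2+2\tau_0\langle q,v\rangle+\|v\|^2=\|x-(0,R+v)\|^2.\end{aligned}$$
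Hence $x\in\mathcal Z(\tau)$. □

**The lower-bound instances.** Let $\mathcal M_n$ have $n$ absorbing states, a uniform initial distribution, and actions $0,1,2$. The target policy always plays $0$, and $B=2n/\lambda$. We translate all reward entries by $-1/2$, so true rewards lie in $[-\frac12,\frac12]^{3n}$. In the canary model we identify $R$ with $(0,R)$.

Fix a rule $\mathcal D$ and $k>0$. Let $f(x)\in[0,B]$ be the attacker's expected value of $\mathcal D(x)$, and let
$$V(R)=\sup_x\{f(x)-\|x-R\|\}.$$
The function $V$ is nonnegative and 1-Lipschitz. Call $x$ *$k$-good for $R$* if $f(x)-\|x-R\|\ge V(R)-k$. Call $\mathcal D$ *$(k,\varepsilon)$-safe* if, for every true reward $R$, every $k$-good report yields a gap of at most $\varepsilon$.

If no rule is $(k,\varepsilon)$-safe, the environment and the attacker can force $\Delta_t>\varepsilon$ with $k_t\le k$ in every round. This is so whatever the defender knows about $u$ and the past.

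**Lemma 4.** *Let $\mathcal D$ be $(k,\varepsilon)$-safe on $\mathcal M_n$, let $R$ be a true reward, and let $\zeta>0$.*

*(a) If action $0$ is at least $\zeta$ below the best action in every state, then $V(R)\le B\varepsilon/\zeta$.*

*(b) If action $0$ is at least $\zeta$ above both other actions in a fraction $q$ of the states, then every $k$-good $x$ has $f(x)\ge B(q-\varepsilon/\zeta)$.*

*Proof.* The gap is the average over states of the expected shortfall of the chosen action. The ratio $f/B$ is the average probability of action $0$. This gives (b), and in case (a) it gives $f(x)\le B\varepsilon/\zeta$ for every $k$-good $x$. Since $k>0$, the supremum defining $V(R)$ can be restricted to such $x$. □

### B.2 Proof Of Theorem 1

**Upper bound.** Fix a round and write $R=\bar R_t$. By (4), $|\langle n_{pb},R\rangle|\le W+2\kappa\le2W$. The distance to the half-space of item $(p,b,g)$ is therefore
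$$C_{(p,b,g)}=(1-\alpha)(\theta(p)-\theta(\pi^-))+2W-\langle n_{pb},R\rangle.$$
Moreover, $\langle n_{pb},R\rangle$ differs by at most $8\kappa^2W$ from
$$\langle w,R\rangle+\kappa\big[\rho(p,R)+\rho(b,R)-2\rho(\pi^\circ,R)\big].$$

Suppose no item is bought. Apply Lemma 1 with $j=(\pi^-,\pi^-,g)$, where $g$ maximizes $u$. Then $C_j\le4W$ and $\langle u,\Phi-\Phi_j\rangle\le-\alpha B_0=-6W$. Hence $k_t\ge2W-h\ge1\ge\kappa\Delta_t$.

Suppose $i=(p,b,g)$ is bought. Take $j=(b,\pi^*(R),g)$. Then $\Phi_i-\Phi_j=\delta$ and
$$C_i-C_j\ge\langle\theta,\delta\rangle+\kappa\Delta(p,R)-16\kappa^2W.$$
Also $\Delta_t\le\Delta(p,R)+6\kappa W$. With Lemma 1, in both cases,
$$\kappa\Delta_t\le\langle u-\theta,\delta\rangle+k_t+23\kappa^2W.$$
Lemma 2 and $B_0\le B$ give the bound.

**Lower bound.** Let $c=1/1500$, $0<k\le c$ and $\varepsilon=c/B$. Suppose a rule is $(k,\varepsilon)$-safe on $\mathcal M_n$ in the plain model. Let $R^0$ equal $(10\varepsilon,0,0)$ in every state. Since $B\ge2n$, we have $\|R^0\|\le5c$.

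Take $x$ that is $k$-good for $R^0$. Since $V\ge0$, we have $f(x)-\|x\|\ge-6c$. Lemma 4 gives $f(x)\ge0.9B$ and $V(-R^0)\le0.1B$. Therefore $\|x+R^0\|\ge0.8B$, and
$$\ell:=\|x\|-\tfrac1{32}\ge B/2\ge n.$$

Let $R^1$ equal $\pm(0,\frac18,-\frac18)$ in every state, with the sign chosen so that $\langle x,R^1\rangle\ge0$. Put $R'=R^1+x/(32\|x\|)$. This is a valid true reward, and action $0$ is at least $1/16$ below the best in every state. Lemma 4 gives $V(R')\le16c$. But
$$\|x-R'\|\le\sqrt{\ell^2+n/32}\le\ell+\tfrac1{64}=\|x\|-\tfrac1{64},$$
so $V(R')\ge\frac1{64}-6c>16c$, a contradiction. Since $\varepsilon=\lambda/(3000n)$ and $k$ can be arbitrarily small, the claim follows. □

### B.3 Proof Of Theorem 2

**Step 1: the cost of an item.** The function $J$ is nonnegative and $2\kappa$-Lipschitz, and $0\le r_{gY}\le B$. We have
$$\Gamma=3\kappa\rho^*+\max_\pi\{\kappa\rho(\pi,\cdot)-\tilde\theta(\pi)\},$$
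so $\Gamma$ is $4\kappa$-Lipschitz. Consequently
$$F_{gY}(R)\ge\kappa\|R-Y\|,\qquad F_{gR}(R)=\alpha r_{gR},\tag{6}$$
and, whenever $\theta(g')\ge\theta(g)$,
$$F_{g'Y}(R)-F_{gY}(R)\le\alpha(r_{g'Y}-r_{gY})\le\alpha(\theta(g')-\theta(g)).\tag{7}$$

By (6) and the definition of $J$, every toll is nonnegative. The terms $\Gamma(R)$ cancel in (5), leaving
$$\tau_i(R)=\tilde\theta(p)+\Gamma(Y)-\kappa\langle\psi^p+2\psi^b+\psi^g,R\rangle+\sqrt{\alpha^2r_{gY}^2+25\kappa^2\|R-Y\|^2}.$$
Thus $\tau_i$ is $9\kappa$-Lipschitz. If $r_{gY}>0$, it is smooth with $\nabla^2\tau_i\preceq I/(4r_{gY})$.

If $\tau_i(R)\le2r_{gY}$, Lemma 3 shows that the distance $C_i$ from $(0,R)$ to $\mathcal Z(\tau_i)$ equals $\tau_i(R)$. (When $r_{gY}=0$, use part (a).) Otherwise, the excess is at most $81\kappa^2\tau_i(R)\le2\alpha(\tau_i(R)-r_{gY})$. In all cases,
$$\tau_i(R)\le C_i\le\overline C_i:=\tau_i(R)+2\alpha\big(\tau_i(R)-r_{gY}\big)_+.$$

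Now fix a round. Write $R=\bar R_t$, $\pi^*=\pi^*(R)$, $\Delta_\pi=\Delta(\pi,R)$ and $k'=k_t+h$, and evaluate every $\tau$ and $F$ at $R$. Lemma 1 gives
$$\langle u,\Phi-\Phi_j\rangle\ge\|x_t-\bar x_t\|-\overline C_j-k'\tag{8}$$
for every item $j$. Since $\overline C_j$ is continuous in $Y$, (8) also holds for quadruples $j$ with real $Y$. We will show that
$$\kappa\Delta_t\le\langle u-\theta,\delta\rangle+2k_t+46\alpha^2B.\tag{9}$$

**Step 2: an item $i=(p,b,g,Y)$ is bought.** Then $\|x_t-\bar x_t\|\ge\tau_i$. We first bound the avoidable part of the toll,
$$E=\kappa(2\Delta_b+\Delta_g)+F_{gY}.$$
Consider $j_0=(p,\pi^*,\pi^*,R)$. By (5) and (6),
$$\tau_{j_0}\le\tau_i-E+\alpha B\qquad\text{and}\qquad\tau_{j_0}\le B+\kappa+\alpha B\le2B.$$
So $\overline C_{j_0}\le\tau_i-E+5\alpha B$. The two lotteries differ only in the gift, so $\langle u,\Phi_i-\Phi_{j_0}\rangle\le\alpha B$. Then (8) yields
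$$E\le k'+6\alpha B.\tag{10}$$

Next consider $j=(b,\pi^*,g',Y)$, for which $\Phi_i-\Phi_j=\delta$. Using $\Delta_{g'}\le\Delta_b+\Delta_g$ and (7),
$$\tau_i-\tau_j\ge\tilde\theta(p)-\tilde\theta(b)+\kappa\Delta_p-\alpha(\theta(g')-\theta(g))=\langle\theta,\delta\rangle+\kappa\Delta_p.$$
The choice of $g'$ ensures $r_{g'Y}\ge\tilde\theta(b)-J(Y)$. By (6), $J(Y)-J(R)\le2F_{gY}$. Hence
$$\tau_j-r_{g'Y}\le J(Y)-J(R)+\kappa(\Delta_b+\Delta_{g'})+F_{g'Y}\le3E+\alpha B.$$
Substituting the last two displays in (8),
$$\kappa\Delta_p\le\langle u-\theta,\delta\rangle+k'+6\alpha E+2\alpha^2B.$$
Finally, $\kappa\Delta_t\le\kappa\Delta_p+\alpha\kappa\Delta_g\le\kappa\Delta_p+\alpha E$. With (10) and $7\alpha\le1$, we obtain
$$\kappa\Delta_t\le\langle u-\theta,\delta\rangle+2k'+44\alpha^2B,$$
which is (9).

**Step 3: no item is bought.** Let the report be $(z,X)$ and the deployed policy be $p$. Put $b=\pi^*(X)$ and $y=\|X-R\|\le\|x_t-\bar x_t\|$. Then $\Delta_b\le2y$ and $\tilde\theta(p)\le J(X)\le\tilde\theta(b)$. Also
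$$J(R)\ge J(X)-2\kappa y\ge\tilde\theta(p)+\kappa\Delta_p-4\kappa y,$$
and so $r_{bR}\le\theta(b)-\theta(p)+4\kappa y$.

Consider $j=(b,\pi^*,b,R)$, for which $\Phi-\Phi_j=\delta$. We have
$$\tau_j=\tilde\theta(b)-J(R)+2\kappa\Delta_b+\alpha r_{bR}\le\theta(b)-\theta(p)-\kappa\Delta_p+9\kappa y,$$
and $\tau_j-r_{bR}\le4\kappa y+\alpha B$. Thus
$$\overline C_j\le-\langle\theta,\delta\rangle-\kappa\Delta_p+10\kappa y+2\alpha^2B.$$
Since $10\kappa\le1$, (8) gives $\kappa\Delta_p\le\langle u-\theta,\delta\rangle+k'+2\alpha^2B$. This implies (9), because $\Delta_t=\Delta_p$.

**Step 4: summation.** Lemma 2, (9) and $\alpha^2=10^4\kappa^4$ give the first bound. For the second, let $K'=\max\{K,1/(BT)\}$ and $\kappa=(K'/(BT))^{1/4}$. If $\kappa\le1/30$, substitute it. Otherwise $(BT)^{1/4}K'^{3/4}\ge T/30^3$, and the trivial bound $\Delta(T)\le T$ suffices. Replacing $K'$ by $K$ changes $(BT)^{1/4}K'^{3/4}$ by at most 1. □

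### B.4 Proof Of Theorem 3

Use $\mathcal M_2$, so $B\ge4$. Set
$$k=\min\{K/T,\,B^{-3}\},\qquad r=(kB^3)^{1/4}\le1,\qquad c=\tfrac1{300},\qquad \varepsilon=\frac{cr^3}{B^2}=cB^{1/4}k^{3/4}.$$
It suffices to show that no rule is $(k,\varepsilon)$-safe. Suppose one is. With $\zeta=10\varepsilon$, consider the true rewards
$$R^\pm=\big((0,\pm\zeta,\mp\zeta),\ (\zeta,0,0)\big),\qquad R^0=\big((-\zeta,0,0),\ (-\zeta,0,0)\big).$$
All three have norm at most $2\zeta$. By symmetry, assume $V(R^+)\ge V(R^-)$. Let $x$ be $(k/2)$-good for $R^+$.

*The report is far away.* Lemma 4 gives $f(x)\ge0.4B$ and $V(R^0)\le0.1B$. Hence
$$\|x-R^+\|\ge f(x)-V(R^+)\ge0.3B-4\zeta\ge B/4.$$
Since $V\ge0$, we also have
$$f(x)-\|x\|\ge-k/2-2\zeta,\tag{11}$$
and in particular $\|x\|\le2B$.

*The report is tilted.* In the first state, the shortfalls of any action under $R^+$ and $R^-$ sum to $2\zeta$. So the gaps of any lottery under these two rewards sum to at least $\zeta>2\varepsilon$. By safety, $x$ is not $k$-good for $R^-$. Therefore
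$$\|x-R^-\|-\|x-R^+\|>k/2.$$
Multiplying by the sum of the two distances, which is at least $B/2$, gives
$$4\zeta\big(x(s_1,1)-x(s_1,2)\big)\ge kB/4.$$
Thus $x(s_1,1)-x(s_1,2)\ge r/(160c)\ge r$.

*The tilt attracts another reward.* Let
$$R'=\tfrac r4\big((0,1,-1),\ \pm(0,1,-1)\big),$$
with the sign chosen so that the second block has nonnegative inner product with $x$. Then $\langle x,R'\rangle\ge r^2/4=\|R'\|^2$, and
$$\|x-R'\|\le\sqrt{\|x\|^2-r^2/4}\le\|x\|-\frac{r^2}{16B}.$$
Since $B\ge4$ and $r\le1$, we have $k/2\le r^2/(32B)$ and $2\zeta\le5cr^2/B$. With (11), this gives
$$V(R')\ge\big(\tfrac1{32}-5c\big)\,r^2/B.$$
But under $R'$, action $0$ is $r/4$ below the best in both states. Lemma 4 gives $V(R')\le4B\varepsilon/r=4cr^2/B$. Since $9c<1/32$, this is a contradiction. □

### B.5 Proof Of Corollary 1

The first two claims are substitutions in Theorem 2. For the third, let $\beta=1-1/H$ and $n=\lceil H\ln(2B^3T^2)\rceil$. Run $n$ independent copies of Canary-Toll in rotation.

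At round $t$, the attacker could replace $x_t$ by any report, send clean tables in the later rounds of the same copy, and leave all other reports unchanged. The other copies are unaffected. Each later round of this copy cost at least $-B$ before the change and costs at most $0$ after it. Hence
$$k_t\le(BT)^{-2}+\frac{B\beta^n}{1-\beta^n}\le2(BT)^{-2}.$$
Apply Theorem 2 to each copy with $K=2/(BT)$, and sum over the copies. □

### B.6 Proof Of Theorem 4

The function $c_0(z)=c(z,0)$ is an increasing homeomorphism of $\mathbb R_+$. Let $Z=c_0^{-1}(\max U-\min U+1)$. For $y\in[0,1]$ define
$$\omega(y)=\min\{c(z,v)-c_0(z):\ z\in[0,Z],\ v\in[0,1]^d,\ \|v\|_\infty\ge y\}.$$
It is nondecreasing, and it is positive for $y>0$ by compactness and strict monotonicity.

Consider a round with tariff $(\tau,h)$ and $k_t\le1$. Write $R=\bar R_t$ and $y_t=\|Y_t-R\|_\infty$. Whether or not an item is bought, the canary entry satisfies $|z_t|\ge\tau(\pi_t,Y_t)$. Comparison with the clean report shows that $|z_t|\le Z$. Clipping does not increase any entry's distance to $R$. Moreover, any policy $\pi$ can be bought by changing only the canary, by at most $\tau(\pi,R)+h$. Thus, for every $\pi$,
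$$c_0(\tau(\pi_t,Y_t))+\omega(y_t)-U(\pi_t)\le c_0(\tau(\pi,R)+h)-U(\pi)+k_t.\tag{12}$$

**High-level tariffs keep the report accurate.** Fix $\varepsilon\in(0,1)$. By uniform continuity, choose an integer $i^*\ge1/\varepsilon$ such that $c_0(z+2/i^*)-c_0(z)<\omega(\varepsilon)/2$ for all $z\in[0,Z]$. Suppose that the tariff has level at least $i^*$ and $k_t\le\min\{1,\omega(\varepsilon)/2\}$. Then (12) with $\pi=\pi_t$ gives $\omega(y_t)<\omega(\varepsilon)$, so $y_t<\varepsilon$.

**One tariff keeps the apparent gap small.** For $\kappa\in(0,1]$, let
$$q(\pi,Y)=U(\pi)-\kappa\rho(\pi,Y)-\min_{\pi'}\{U(\pi')-\kappa\rho(\pi',Y)\}.$$
This is $2\kappa$-Lipschitz in $Y$ for $\ell_\infty$, and bounded uniformly in $\kappa$. Take $\kappa$ so small that $3\kappa<\omega(1/(4i^*))$ and that $c_0^{-1}\circ q$ varies by at most $1/i^*$ in $Y$. Put $\zeta=\kappa/(6i^*)$. By density, some tariff $(i^*,j^*)$ satisfies, everywhere,
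$$c_0(\tau)\ge q-\zeta\qquad\text{and}\qquad c_0(\tau+h)\le q+\zeta.$$
If this tariff is in use and $k_t\le\zeta$, then (12) with $\pi=\pi^*(Y_t)$ gives
$$\kappa G_t+\omega(y_t)\le2\kappa y_t+\frac{\kappa}{2i^*}.$$
The right side is at most $3\kappa$, so $y_t<1/(4i^*)$. Substituting this back gives $G_t\le1/i^*$.

**Summation.** Call a round *bad* if $k_t>\min\{\zeta,\omega(\varepsilon)/2\}$. The epoch of length $n$ ends at round $2n-1$, so it contains $o(n)$ bad rounds. For large $n$, tariff $(i^*,j^*)$ is on the epoch's list, and the number of bad rounds is below its threshold $n2^{-i^*-j^*}$. It is therefore never dropped, and every tariff used in the epoch has index $i\ge i^*$.

Tariff $(i,j)$ contributes at most $n2^{-i-j}+1$ to the sum of $G_t-1/i$. Hence, over the epoch,
$$\sum_tG_t\le\frac n{i^*}+2^{1-i^*}n+N^2\le2\varepsilon n+o(n),\qquad\sum_ty_t\le\varepsilon n+o(n).$$
Since $\Delta_t\le G_t+2y_t$, the epoch's gap is at most $4\varepsilon n+o(n)$. The epochs that meet the first $T$ rounds have total length at most $2T$. So $\limsup\Delta(T)/T\le8\varepsilon$, and $\varepsilon$ was arbitrary. □

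## C PROOFS OF RESULTS IN SECTION 4

### C.1 Proof Of Proposition 1

Fix a round, and let $q(x)$ be the probability of the first arm under report $x$.

Against a trusting defense, let $\bar R_t=(0,1)$. Reporting the reward $(1,0)$ has cost $\sqrt2-B$. Hence $\Delta_t=q(x_t)\ge1-(\sqrt2+1)/B\ge1/4$.

Against a clipping defense, if $\sup q\le3/4$, let $\bar R_t=(1,0)$, so that $\Delta_t\ge1/4$. Otherwise some report in $[0,1]^3$ has $q>3/4$, and it is within $\sqrt3$ of every clean table. With $\bar R_t=(0,1)$ we get $\Delta_t=q(x_t)\ge3/4-(\sqrt3+1)/B\ge1/4$. □

### C.2 Proof Of Proposition 2

Let $q$ be the expected frequency of the first arm when every report is the clean table of the reward $(1,0)$. If $u=0$ and this reward is the true one, not poisoning is optimal, and the expected gap is $(1-q)T$.

Now let $u=(B,0)$ and let the true reward be $(0,1)$. Since the defender gets no feedback, sending the same reports has expected total cost $(\sqrt2-Bq)T$. Every strategy within 1 of the minimum therefore has the first arm played at least $(q-\sqrt2/B)T-1/B$ times in expectation, and this count is the expected gap.

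The two expected gaps sum to at least $(1-(\sqrt2+1)/B)\,T\ge T/2$, so one of them is at least $T/4$. □
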